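# On Counting Minimum-Size Abductive Explanations for Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single prediction of a Boolean decision tree can have exponentially many minimum-size abductive explanations. Audemard et al. state this for every odd $n$, with a tree of depth $\frac{n+1}{2}$, $2n+1$ nodes, and exactly $2^{\sqrt{n-1}}$ such explanations. This paper gives a direct proof that uses neither induction nor explanation duality. With the same depth and size, it yields every count $2^r$ for integers $0\le r\le \frac{n-1}{2}$. This covers the printed count whenever $n-1$ is a perfect square. For the other odd $n$, the printed count is not an integer and needs correcting. The same reasoning shows that the largest possible count for $2n+1$ nodes, with unrestricted depth, is $\Theta(3^{n/3})$.

## 1 Introduction

A standard way to justify a prediction in eXplainable AI is to exhibit feature values that force it. Such a set of values is an *abductive explanation* [Ignatiev *et al.*, 2019], and it is a *sufficient reason* when none of them can be dropped [Shih *et al.*, 2018; Darwiche and Hirth, 2020].

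Audemard *et al.* [2022a] argue that explanations should be selected according to the user's preferences, because even the shortest ones can be too numerous to list. This is their Proposition 1, which already appears in [Audemard *et al.*, 2021]. I take it as their main theorem, since their abstract, introduction and conclusion all build on it. For each odd $n$, it asserts that some instance has exactly $2^{\sqrt{n-1}}$ minimum-size sufficient reasons given some tree on $n$ variables, of depth $\frac{n+1}{2}$ and with $2n+1$ nodes.

The formula cannot hold for all odd $n$: at $n=3$, it lies strictly between 2 and 3. It is presumably a misprint for $\sqrt{2^{n-1}}$. The proof given here establishes this corrected count for every odd $n$, and the printed count whenever it is an integer. It consists of writing down the 0-paths of one tree and observing that they disagree with the instance on disjoint sets.

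Two earlier arguments are closest. The original one proceeds by induction on a comb-shaped tree, through a recursive description of sufficient reasons.[^1] The simplest one known to me is due to Marques-Silva and Ignatiev [2025, Section 3.1], who use a different construction. They identify the minimal sets of features whose change alters the prediction, known as contrastive explanations. These are disjoint pairs and a singleton, and a sufficient reason picks one feature from each. This is a case of the duality of [Ignatiev *et al.*, 2020]. Huang and van Bremen [2026] realize arbitrary nonempty families of pairs in a similar way.

The present proof keeps the comb and the final count. It connects them by the known fact that a reason must contradict every path to the opposite class (see [Izza *et al.*, 2022; Audemard *et al.*, 2021]), which is reproved below in two sentences. The induction and its lemma disappear. So does the need to determine all contrastive explanations and dualize them, because the tree has exactly one 0-leaf for each set to be met. The gain over Marques-Silva and Ignatiev is modest: it streamlines known ingredients, at the exact depth and size required, and adds no new counting principle.

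Section 2 fixes the notation. Section 3 states the main result and determines the exact worst case. Section 4 applies the same fact about paths to preferred explanations, and Section 5 concludes. Complete proofs are gathered in a final appendix.

[^1]: This description is from memory. So is my recollection that the trees of Marques-Silva and Ignatiev have $3n$ nodes rather than $2n+1$. No proof below depends on either.

## 2 Decision Trees and Random Forests

Let $X_n$ be a set of $n$ Boolean variables. A *term* is a set of literals with no opposite pair, read as a conjunction. An *instance* $\boldsymbol{x}\in\{0,1\}^n$ determines the term $t_{\boldsymbol{x}}$ of the literals it satisfies. A term is an *implicant* of a Boolean function $f$ if $f$ has value 1 on all instances satisfying the term.

A *decision tree* in $\mathtt{DT}_n$ tests a variable of $X_n$ at each internal node, moves left on 0 and right on 1, and outputs the label, 0 or 1, of the leaf it reaches. No variable is tested twice on a path. The *depth* is the largest number of edges on a root-to-leaf path. A tree with $n$ internal nodes has $n+1$ leaves, hence $2n+1$ nodes. A *random forest* $F=\{T_1,\dots,T_m\}$ outputs 1 exactly when more than half of its trees do.

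A *0-path* is the term describing a path from the root to a 0-leaf. A term $t$ fails to be an implicant of $T$ exactly when some instance satisfies both $t$ and a 0-path. Two terms can be satisfied together exactly when no literal of one is negated in the other. Therefore:

$$t \text{ is an implicant of } T \iff \text{every 0-path of } T \text{ negates a literal of } t. \tag{1}$$

## 3 On the Number of Abductive Explanations

**Definition 1** *Let $T(\boldsymbol{x})=1$. A* reason *for $\boldsymbol{x}$ given $T$ is an implicant $t\subseteq t_{\boldsymbol{x}}$ of $T$. A* sufficient reason *is an inclusion-minimal reason. It is* minimum-size *if no sufficient reason has fewer literals. When $T(\boldsymbol{x})=0$, the same definitions apply after exchanging the leaf labels 0 and 1.*

### 3.1 Exponentially Many Minimum-Size Reasons

The idea is already visible for $n=5$. In the tree below, horizontal edges stand for the value 1 and vertical edges for the value 0.

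```
a1 --------- a2 --------- a3 --- [1]
|            |            |
b1 -- [1]    b2 -- [1]   [0]
|            |
[0]          [0]
```

The three 0-paths disagree with the all-ones instance on $\{a_1,b_1\}$, $\{a_2,b_2\}$ and $\{a_3\}$. A sufficient reason takes one literal from each set, so there are four of them. The main result is the general form of this example.

**Proposition 1** *Let $n=2k+1$ with $k\ge0$ an integer. Some tree $T\in\mathtt{DT}_n$, of depth $\frac{n+1}{2}$ and with $2n+1$ nodes, has the following property. For each $r\in\{0,\dots,k\}$, some instance has exactly $2^r$ sufficient reasons given $T$, and all of them are minimum-size.*

The choice $r=k$ gives the corrected count $\sqrt{2^{n-1}}$. This is at least $2^{\sqrt{n-1}}$ for every odd $n\neq3$, since $k\ge\sqrt{2k}$ unless $k=1$. The freedom in $r$ also settles the statement exactly as printed.

**Proposition 2** *Let $n$ be odd. The count $2^{\sqrt{n-1}}$ of minimum-size sufficient reasons is attained by some instance and some tree in $\mathtt{DT}_n$ of depth $\frac{n+1}{2}$ with $2n+1$ nodes if and only if $n-1$ is a perfect square.*

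### 3.2 The Exact Worst Case

Pairs are not the best use of the available nodes. Let $g(n)$ be the largest product of positive integers with sum $n$, and let $g(0)=1$. For $n\ge2$,

$$g(n)=\begin{cases}3^{n/3}&\text{if } n\equiv0 \pmod 3,\\ 4\cdot3^{(n-4)/3}&\text{if } n\equiv1 \pmod 3,\\ 2\cdot3^{(n-2)/3}&\text{if } n\equiv2 \pmod 3.\end{cases}$$

This classical formula holds because the product does not decrease when a part 1 is merged with another part, a part $j\ge4$ is split into $2$ and $j-2$, or $2,2,2$ is replaced by $3,3$.

**Proposition 3** *Let $n\ge1$. Given a Boolean decision tree with $2n+1$ nodes, of any depth and over any number of variables, no instance has more than $g(n)$ sufficient reasons. For some tree in $\mathtt{DT}_n$ with $2n+1$ nodes, some instance has exactly $g(n)$ sufficient reasons, all of them minimum-size.*

I am not aware of an earlier statement of this bound for decision trees. The function $g$ is the one found by Moon and Moser [1965] for maximal cliques. The extremal tree attaches disjunctions to a main branch, as in a reduction of Barceló *et al.* [2020]. Trees without repeated variables are also extremal for the number of prime implicants of a DNF formula [Sloan *et al.*, 2005].

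## 4 On Preferred Abductive Explanations

The experiments of [Audemard *et al.*, 2022a] rest on a second result, their Proposition 5, which extends an encoding of [Audemard *et al.*, 2022b]. It also follows directly from (1). It is included for completeness, with no claim of novelty.

**Definition 2** *Let $F(\boldsymbol{x})=1$. A* majoritary reason *for $\boldsymbol{x}$ given $F$ is a term that is inclusion-minimal among the subsets of $t_{\boldsymbol{x}}$ that are implicants of more than half of the trees of $F$.*

Give each variable a positive integer weight, shared by its two literals, and let $w(t)$ be the total weight of a term $t$. For a 0-path $\pi$, let $c_\pi$ be the disjunction of the literals of $t_{\boldsymbol{x}}$ that $\pi$ negates. These are the clauses written $c[\boldsymbol{x}]$ in the source paper.

**Proposition 4** *Let $F=\{T_1,\dots,T_m\}$ and $F(\boldsymbol{x})=1$. With fresh variables $y_1,\dots,y_m$, form the* WEIGHTED PARTIAL MAXSAT *instance consisting of:*

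- *a soft clause $\overline{\ell}$ of weight $w(\ell)$ for each $\ell\in t_{\boldsymbol{x}}$;*
- *a hard clause $\overline{y_i}\vee c_\pi$ for each $i$ and each 0-path $\pi$ of $T_i$;*
- *hard clauses encoding $\sum_i y_i>\frac m2$.*

*If $\boldsymbol{v}$ is the restriction to $X_n$ of an optimal solution, then $t_{\boldsymbol{x}}\cap t_{\boldsymbol{v}}$ is a minimum-weight majoritary reason for $\boldsymbol{x}$ given $F$.*

## 5 Conclusion

An instance has exponentially many minimum-size reasons as soon as the 0-paths disagree with it on disjoint sets, linearly many of which are pairs. A comb achieves this with depth $\frac{n+1}{2}$ and $2n+1$ nodes. It gives the corrected theorem of Audemard *et al.* for all odd $n$, and the printed theorem in every case where it is true. When only the number of nodes is fixed, using triples gives the optimal growth rate.

## Appendix: Proofs

**Proof of Proposition 1.** Name the variables $a_1,\dots,a_{k+1},b_1,\dots,b_k$. The rightmost branch of $T$ tests $a_1,\dots,a_{k+1}$ and ends in a 1-leaf. The left child of $a_{k+1}$ is a 0-leaf. For $i\le k$, the left child of $a_i$ tests $b_i$ and outputs its value. Thus $T$ has depth $k+1$ and $n$ internal nodes, hence $2n+1$ nodes. Its 0-paths are

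$$a_1\cdots a_{i-1}\,\overline{a_i}\,\overline{b_i}\quad(1\le i\le k)\qquad\text{and}\qquad a_1\cdots a_k\,\overline{a_{k+1}}.$$

Let $\boldsymbol{x}$ set $b_{r+1},\dots,b_k$ to 0 and all other variables to 1, so that $T(\boldsymbol{x})=1$. The sets of literals of $t_{\boldsymbol{x}}$ negated by the successive 0-paths are

$$\{a_1,b_1\},\ \dots,\ \{a_r,b_r\},\ \{a_{r+1}\},\ \dots,\ \{a_{k+1}\}.$$

By (1), the reasons are the subsets of $t_{\boldsymbol{x}}$ that meet all these sets. The sets are disjoint, so the minimal reasons consist of exactly one literal from each. There are $2^r$ of them, and all have size $k+1$. ∎

This completes the proof of the main result. The remaining proofs concern the complements.

**Proof of Proposition 2.** Suppose that $n-1=2k=s^2$ for an integer $s\ge0$. Then $s$ is even, so $s\le s^2/2=k$, and Proposition 1 applies with $r=s$.

Otherwise, $\sqrt{n-1}$ is algebraic and irrational. The Gelfond–Schneider theorem [Niven, 1956, Chapter 10] states that $\alpha^\beta$ is transcendental whenever $\alpha\notin\{0,1\}$ is algebraic and $\beta$ is algebraic and irrational. Hence $2^{\sqrt{n-1}}$ is not an integer. ∎

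**Proof of Proposition 3.** *Construction.* Split $X_n$ into nonempty ordered blocks $B_1,\dots,B_h$ whose sizes have product $g(n)$. Create one node per variable, with the first variable of $B_1$ as the root.

- The left child of a variable is the next variable of its block, or a 0-leaf if there is none.
- For $i<h$, the right child of the first variable of $B_i$ is the first variable of $B_{i+1}$.
- All other right children are 1-leaves.

The tree has $2n+1$ nodes and outputs 1 on the all-ones instance. It has one 0-path per block, which negates exactly the variables of that block. By (1), the sufficient reasons for this instance consist of one variable from each block. There are $g(n)$ of them, all of size $h$.

*Upper bound.* Two inequalities are needed. First, $g(p)g(q)\le g(p+q)$, by concatenating optimal sums. Second, $g(q)+1\le g(q+1)$ for $q\ge1$, by adding 1 to one part.

Fix $\boldsymbol{x}$. For any tree $U$, let $s(U)$ be the number of inclusion-minimal implicants of $U$ contained in $t_{\boldsymbol{x}}$, which may be zero. Since leaf labels can be exchanged, it suffices to show that $s(U)\le g(n)$ when $U$ has $n$ internal nodes. The proof is by induction on $n$. For a leaf, $s(U)\le1=g(0)$.

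Otherwise, let $\ell\in t_{\boldsymbol{x}}$ be the literal on the root variable. Let $V$ be the subtree selected by $\ell$ and $W$ the other subtree. Let them have $p$ and $q$ internal nodes respectively, so that $n=p+q+1$. By (1), a term $t\subseteq t_{\boldsymbol{x}}$ is an implicant of $U$ exactly when both of the following hold:

- (a) $t$ is an implicant of $V$;
- (b) $\ell\in t$, or $t$ is an implicant of $W$.

By induction, (a) has at most $g(p)$ minimal solutions. If $q\ge1$, then (b) has at most $1+g(q)\le g(q+1)$ minimal solutions. If $q=0$, then (b) has exactly $1=g(q+1)$ minimal solution, namely $\emptyset$ or $\{\ell\}$.

Both conditions are preserved by adding literals of $t_{\boldsymbol{x}}$. Hence every minimal solution of their conjunction is the union of a minimal solution of (a) and a minimal solution of (b). It follows that $s(U)\le g(p)g(q+1)\le g(n)$. ∎

**Proof of Proposition 4.** Call $t\subseteq t_{\boldsymbol{x}}$ *winning* if it is an implicant of more than $\frac m2$ trees. The term $t_{\boldsymbol{x}}$ is winning.

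The map $\boldsymbol{v}\mapsto t=t_{\boldsymbol{x}}\cap t_{\boldsymbol{v}}$ is a bijection from $\{0,1\}^n$ onto the subsets of $t_{\boldsymbol{x}}$. The soft clauses falsified by $\boldsymbol{v}$ have total weight $w(t)$. Moreover, $\boldsymbol{v}$ satisfies $c_\pi$ exactly when $\pi$ negates a literal of $t$. By (1), the clauses $\overline{y_i}\vee c_\pi$ therefore permit $y_i=1$ exactly when $t$ is an implicant of $T_i$. So $\boldsymbol{v}$ extends to a model of the hard clauses exactly when $t$ is winning.

An optimal solution thus yields a winning term of minimum weight. Since weights are positive, this term is inclusion-minimal, hence a majoritary reason. Every majoritary reason is winning, so none has smaller weight. ∎

## References

[Audemard *et al.*, 2021] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. On the explanatory power of decision trees. *CoRR*, abs/2108.05266, 2021.

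[Audemard *et al.*, 2022a] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. On preferred abductive explanations for decision trees and random forests. In *Proc. of IJCAI'22*, 2022.

[Audemard *et al.*, 2022b] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. Trading complexity for sparsity in random forest explanations. In *Proc. of AAAI'22*, 2022.

[Barceló *et al.*, 2020] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *CoRR*, abs/2010.12265, 2020.

[Darwiche and Hirth, 2020] A. Darwiche and A. Hirth. On the reasons behind decisions. In *Proc. of ECAI'20*, pages 712–720, 2020.

[Huang and van Bremen, 2026] X. Huang and T. van Bremen. Quantifying feature criticality in decision trees: Complexity and algorithms (extended version). *CoRR*, abs/2612.12674, 2026.

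[Ignatiev *et al.*, 2019] A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *Proc. of AAAI'19*, pages 1511–1519, 2019.

[Ignatiev *et al.*, 2020] A. Ignatiev, N. Narodytska, N. Asher, and J. Marques-Silva. On relating 'why?' and 'why not?' explanations. *CoRR*, abs/2012.11067, 2020.

[Izza *et al.*, 2022] Y. Izza, A. Ignatiev, and J. Marques-Silva. On tackling explanation redundancy in decision trees. *Journal of Artificial Intelligence Research*, 75:261–321, 2022.

[Marques-Silva and Ignatiev, 2025] J. Marques-Silva and A. Ignatiev. Efficient & correct predictive equivalence for decision trees. *CoRR*, abs/2509.17774, 2025.

[Moon and Moser, 1965] J. W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3:23–28, 1965.

[Niven, 1956] I. Niven. *Irrational Numbers*. Mathematical Association of America, 1956.

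[Shih *et al.*, 2018] A. Shih, A. Choi, and A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. In *Proc. of IJCAI'18*, pages 5103–5111, 2018.

[Sloan *et al.*, 2005] R. H. Sloan, B. Szörényi, and G. Turán. On $k$-term DNF with the largest number of prime implicants. *ECCC*, TR05-023, 2005.
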